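\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Ndet}{N_{\mathrm{det}}}
\newcommand{\Nran}{N_{\mathrm{ran}}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Cost of Finding the Fixed Point\\ of an Iterative Neural Network}
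\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterates of an $n$-layer network with proximal activation operators are known to converge to its only fixed point if the norms of the weights have product at most $\theta<1$. We determine how much faster this point can be found by a method which knows all weights and biases and pays only for evaluating single activation operators. For relative error $\delta$, the optimal number of evaluations is of order $n\min\{1/(1-\theta),\sqrt{n/(1-\theta)}\}\log(1/\delta)$ for deterministic methods, and of order $n\log(1/\delta)/\sqrt{1-\theta}$ for randomized ones. As the depth grows, plain iteration becomes exactly optimal among deterministic methods, although a method which skips layers at random keeps the same error bound in mean square. We also obtain the optimal cost in the case $\theta=1$, which includes the search for a cycle of projections onto $n$ convex sets.
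\end{abstract}

\section{Introduction}
Many neural networks give their answer as a fixed point, which has to be computed every time the network is used. It is therefore natural to ask how much this computation must cost. We work in the Hilbert space model of Combettes and Pesquet \cite{CP}, where the activations are proximal operators. Piotrowski and Rykaczewski \cite{PR} showed that such a network has a single fixed point, and that its iterates converge to it, if the product of the norms of the weights is at most $\theta<1$. Their argument reduces the error by the factor $\theta$ in every pass through the $n$ layers. For a contraction which can only be evaluated as a whole, this rate is optimal \cite{ParkRyu}. A network offers much more, since its weights are known and each layer can be evaluated separately. The closest results for such access are the tight bounds of Woodworth and Srebro \cite{WS} for minimizing a sum of convex functions. They do not cover networks: already for three projections, the cycles of the composition admit no general variational description \cite{BCC}.

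In this paper we find the optimal number of evaluations of activation operators, up to absolute constants, as a function of the depth, of $\theta$ and of the accuracy (Theorem \ref{main}). The main step is a lower bound for all deterministic methods. It shows that the iteration of \cite{PR} is optimal in order once $n\geq1/(1-\theta)$, and exactly optimal in the limit $n\to\infty$. For shallower networks the best possible gain is of order $1/\sqrt{n(1-\theta)}$. With randomization, the best possible gain is of order $1/\sqrt{1-\theta}$ at every depth. Finally, we treat the limiting case $\theta=1$ and discuss the scope of the model.

\section{Preliminaries}
\subsection{Functions in Hilbert spaces}
All Hilbert spaces are real, $I$ is the identity operator, and $\Fix(f)$ is the set of fixed points of $f$. Products of Hilbert spaces carry the sum of the inner products. If $f$ is $1$-Lipschitz, then $F=I-f$ is $2$-Lipschitz and \emph{monotone}, that is, $\langle F(x)-F(y),x-y\rangle\geq0$ for all $x,y$. We write $A\lesssim B$ if $A\leq cB$ with an absolute constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

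\subsection{Convex analysis}
We use the notation of \cite{BC}. Thus $\Gamma_0(\cH)$ consists of the proper lower semicontinuous convex functions on $\cH$. For $\phi\in\Gamma_0(\cH)$, the domain is $\Dom\phi$, the subdifferential is $\partial\phi$, and $\prox_\phi(u)$ is the minimizer of $\phi+\frac12\|\cdot-u\|^2$.

\begin{fact}[{\cite[Proposition 16.44]{BC}}]\label{fprox}
One has $p=\prox_\phi(u)$ if and only if $u-p\in\partial\phi(p)$.
\end{fact}

\begin{definition}[\cite{CP}]
The class $\cA(\cH)$ consists of the operators $\prox_\phi$ for which $\phi\in\Gamma_0(\cH)$ is minimal at $0$.
\end{definition}

The projection onto a nonempty closed convex set $C$ is denoted by $P_C$. If $0\in C$, then $P_C\in\cA(\cH)$ and $\|P_Cu\|\leq\|u\|$. We will often use the implication
\begin{equation}\label{drop}
C\subset C',\quad P_{C'}u\in C\qquad\Longrightarrow\qquad P_Cu=P_{C'}u.
\end{equation}

\section{Setting}
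Let $\cH_0,\dots,\cH_n$ be Hilbert spaces with $\cH_n=\cH_0$.

\begin{assumption}\label{as}
For $i=1,\dots,n$ we are given an activation operator $\sigma_i=\prox_{\phi_i}\in\cA(\cH_i)$, a bounded linear weight $W_i\colon\cH_{i-1}\to\cH_i$ and a bias $b_i\in\cH_i$. The weights satisfy $\prod_{i=1}^n\|W_i\|\leq\theta$.
\end{assumption}

The \emph{network} is $g=g_n\circ\dots\circ g_1$, where $g_i(x)=\sigma_i(W_ix+b_i)$. We write $\cN(n,\theta)$ for the class of all networks which satisfy Assumption \ref{as}, on arbitrary spaces. Unless stated otherwise, $0<\theta<1$.

\begin{theorem}[{\cite[Proposition 2 and its proof]{PR}}]\label{old}
Every $g\in\cN(n,\theta)$ is $\theta$-Lipschitz. It has exactly one fixed point $x^*$, and $\|g^k(x^0)-x^*\|\leq\theta^k\|x^0-x^*\|$ for all $x^0\in\cH_0$.
\end{theorem}

We put $x_0^*=x^*$ and $x_i^*=g_i(x_{i-1}^*)$, so that $x_n^*=x^*$. By Fact \ref{fprox},
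\begin{equation}\label{star}
y_i^*:=W_ix_{i-1}^*+b_i-x_i^*\in\partial\phi_i(x_i^*).
\end{equation}

\begin{definition}
A \emph{method} is given $n$, $\theta$, the spaces, the weights, the biases and a starting point $x^0$. In one \emph{call} it chooses a layer $i$ and a point $u\in\cH_i$, and receives $\sigma_i(u)$. Eventually it stops and returns a point $\hat x$. All its decisions are arbitrary measurable functions of the answers received so far and, if the method is \emph{randomized}, of a random seed. Its \emph{cost} is the supremum of the expected number of calls over $g\in\cN(n,\theta)$ and $x^0$. It has \emph{accuracy} $\delta$ if, for all such $g$ and $x^0$,
\[
\E\|\hat x-x^*\|^2\leq\delta^2\|x^0-x^*\|^2 .
\]
The infimum of the costs of deterministic, respectively randomized, methods of accuracy $\delta$ is denoted by $\Ndet(n,\theta,\delta)$, respectively $\Nran(n,\theta,\delta)$.
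\end{definition}

Linear algebra is free in this model, and the points $u$ need not lie in the span of earlier answers. For $0<\delta<1$, Theorem \ref{old} gives
\begin{equation}\label{plain}
\Ndet(n,\theta,\delta)\leq n\left\lceil\frac{\log\delta}{\log\theta}\right\rceil .
\end{equation}

\begin{remark}\label{scale}
Given $w_i>0$ with $\prod_iw_i=\theta$, a method may assume that $\|W_i\|\leq w_i$. Indeed, choose positive $v_i\geq\|W_i\|$ with $\prod_iv_i=\theta$, and put $t_i=\prod_{j\leq i}w_j/v_j$, so that $t_0=t_n=1$. Replace $W_i$, $b_i$, $\sigma_i$ by $(t_i/t_{i-1})W_i$, $t_ib_i$, $t_i\sigma_i(\cdot/t_i)$. The last map is the proximal operator of $t_i^2\phi_i(\cdot/t_i)$ and is evaluated with one call. The network $g$ is unchanged.
\end{remark}

\section{Results}
We begin with the networks used in the lower bounds. A projection which turns a vector through an angle $\beta$ may shorten it by the factor $\cos\beta$, whereas $m$ projections can make the same turn with the factor $\cos^m(\beta/m)$. We use such gradual turns to pass a signal along a chain of hidden directions.

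Let $1\leq m\leq n/2$ be an integer. Put
\begin{equation}\label{par}
\eta=\sqrt{\frac{1-\theta^2}{2m\theta^2}},\qquad
s=\frac1{\sqrt{1+2m\eta}},\qquad
\lambda=\sqrt{\frac{1-\eta}{1+\eta}},\qquad
q=\theta\lambda^2,
\end{equation}
where we assume that $\eta<1$. For $0\leq j\leq m$ define $\alpha_j,\beta_j>0$ by
\[
\alpha_j^2=1-2j\eta(1-\eta)s^2,\qquad \beta_j^2=\lambda^2s^2(1+2j\eta).
\]
Since $\theta^{-2}=1+2m\eta^2$, we have
\begin{equation}\label{ends}
(\alpha_0,\beta_0)=(1,\lambda s),\qquad(\alpha_m,\beta_m)=(s/\theta,\lambda).
\end{equation}
Let $e_0,\dots,e_L$ be orthonormal vectors in $\R^d$, and let $e_k=0$ for $k>L$. Put $r_1=1$, and let $r_{k+1}=\lambda r_k$ for odd $k$ and $r_{k+1}=\theta\lambda r_k$ for even $k$. For $1\leq k\leq L+1$ set $\omega_{k,j}=r_k(\alpha_je_{k-1}+\beta_je_k)$. By the $k$th \emph{link} we mean the family of half-spaces
\[
Q_{k,j}=\{x\mid\langle\omega_{k,j-1}-\omega_{k,j},\,x-\omega_{k,j}\rangle\leq0\},\qquad j=1,\dots,m .
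\]
Their normals lie in $E_k=\spn\{e_{k-1},e_k\}$.

Let $A_k=\{1,\dots,\lfloor n/2\rfloor\}$ for odd $k$, and $A_k=\{\lfloor n/2\rfloor+1,\dots,n\}$ for even $k$. Choose any $m$-element sets $S_k\subset A_k$, and assign $Q_{k,j}$ to the layer whose number is the $j$th smallest element of $S_k$. Put
\[
a=\sum_{k\text{ odd}}\omega_{k,0}=\sum_{j\geq0}q^j(e_{2j}+\lambda s\,e_{2j+1}),
\]
and let $C_i$ be the intersection of the ball $\{\|x\|\leq\|a\|\}$ with all half-spaces assigned to layer $i$. The \emph{chain network} on $\R^d$ is given by
\begin{equation}\label{chain}
\sigma_i=P_{C_i},\qquad W_1=\theta I,\quad b_1=(1-s)e_0,\qquad W_i=I,\quad b_i=0\quad(i\geq2).
\end{equation}
We write $C_i^l$ for the larger set in which only the ball and the links $1,\dots,l$ are kept. For given $n,\theta,m,L$, it is determined by $e_0,\dots,e_l$ and $S_1,\dots,S_l$.

The next proposition shows that the fixed point does not depend on where the links are placed.

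\begin{proposition}\label{pchain}
Every $Q_{k,j}$ contains $0$ in its interior. The chain network belongs to $\cN(n,\theta)$, and its fixed point is $x^*=(a-b_1)/\theta$. If $\tau_K\|x^*\|$ denotes the norm of the component of $x^*$ in $\spn\{e_k\mid k\geq2K\}$, then
\begin{equation}\label{tail}
\liminf_{L\to\infty}\tau_K\geq q^K/\theta\qquad\text{for every }K\geq1 .
\end{equation}
\end{proposition}

\begin{proof}
Since $\alpha_j\geq s$, both $\alpha_{j-1}/\alpha_j$ and $\beta_j/\beta_{j-1}$ are at most $\sqrt{1+2\eta}<1+\eta$. Hence
\[
(\alpha_{j-1}-\alpha_j)\alpha_j=\frac{\alpha_{j-1}^2-\alpha_j^2}{1+\alpha_{j-1}/\alpha_j}
>\frac{2\eta(1-\eta)s^2}{2+\eta}
>\frac{\beta_j^2-\beta_{j-1}^2}{1+\beta_{j-1}/\beta_j}=(\beta_j-\beta_{j-1})\beta_j>0 .
\]
It follows that $\langle\omega_{k,j-1}-\omega_{k,j},\omega_{k,j}\rangle>0$, also for $k=L+1$, where $e_k=0$. This proves the first claim and shows that $\sigma_i\in\cA(\R^d)$.

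We now follow the point $a$ through $\sigma_1,\dots,\sigma_n$, at first without the ball. The spaces $E_k$ with $k$ of one parity are mutually orthogonal, so each projection acts in each of them separately. The projection onto $Q_{k,j}$ takes $\omega_{k,j-1}$ to $\omega_{k,j}$. Thus the layers in $A_1$ take $a$ to
\[
\sum_{k\text{ odd}}\omega_{k,m}=\frac s\theta e_0+\sum_{k\text{ even}}\omega_{k,0}.
\]
Here, by \eqref{ends}, the coefficient of $e_k$ on both sides is $\lambda r_k$ for odd $k$ and $\lambda sr_k$ for even $k\geq2$. The layers in $A_2$ take this point to
\[
x^*:=\frac s\theta e_0+\sum_{k\text{ even}}\omega_{k,m}.
\]
None of the projections increases the norm. Therefore $\|x^*\|\leq\|a\|$, and by \eqref{drop} the ball does not alter the trajectory.

The coefficient of $e_k$ in $\theta x^*$ is $s$ for $k=0$, $\lambda sr_k$ for odd $k$, and $r_{k+1}$ for even $k\geq2$. So $\theta x^*+b_1=a$, and $x^*$ is the fixed point. Finally, the component of $x^*$ in $\spn\{e_k\mid k\geq2K\}$ is $1/\theta$ times that of $a$, and the norm of the latter divided by $\|a\|$ tends to $q^K$ as $L\to\infty$.
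\end{proof}

This freedom allows us to place each link in the layers which a deterministic method inspects last.

\begin{proposition}\label{pdet}
Let $m$ and $q$ be as in \eqref{par}, and let $K\geq1$ be an integer. If a deterministic method has cost $T<K(n-2m+2)$ and accuracy $\delta$, then $\delta\geq q^K/\theta$.
\end{proposition}

\begin{proof}
Take $L\geq2K$, $d=L+T+2$ and $x^0=0$. Fix a unit vector $e_0$, which determines the weights and biases in \eqref{chain}. We choose the rest of the network while answering the calls, of which we answer at most $T$.

The calls are divided into stages. At the beginning of stage $k$, the vectors $e_0,\dots,e_{k-1}$ and the sets $S_1,\dots,S_{k-1}$ have been chosen. A layer in $A_k$ is \emph{fresh} if it has not yet been called in this stage. Suppose that exactly $m$ layers are fresh and the method calls one of them. We then let $S_k$ be the set of these $m$ layers, and we choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all points submitted so far, the current one included. This call closes the stage. Every call $(i,u)$, closing or not, is answered with $P_{C_i^l}u$, where $e_l$ is the last vector chosen.

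A completed stage $k$ contains at least $|A_k|-m+1$ calls, so two consecutive ones contain at least $n-2m+2$. Hence at most $2K-1$ stages are completed. In the unfinished stage $k$ at least $m$ layers are fresh, and we choose $S_k$ among them. The later sets $S_k$ are arbitrary. We choose all remaining vectors orthonormal, and orthogonal to the earlier vectors, to the submitted points and to the output $\hat x$, if one has been produced.

We check that the answers agree with the resulting network. Let $x=P_{C_i^l}u$ be one of them. The orthogonal projection onto $\spn\{u,e_0,\dots,e_l\}$ maps $C_i^l$ into itself and does not increase the distance to $u$. So $x$ lies in this span, and $x\perp e_k$ for all $k>l$. By Proposition \ref{pchain}, $x$ lies in every half-space of the links $k\geq l+2$. Moreover, $i\notin S_{l+1}$. Indeed, if the call closed stage $l$, then $i\in A_l$, which is disjoint from $A_{l+1}$. Otherwise the call belongs to stage $l+1$ and does not close it, so $i$ was not fresh when $S_{l+1}$ was chosen. Thus $x\in C_i$, and $x=\sigma_i(u)$ by \eqref{drop}.

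On this network the method therefore makes exactly these calls and returns $\hat x$. Since $\hat x\perp e_k$ for $k\geq2K$, we get $\delta\geq\tau_K$. It remains to let $L\to\infty$ and use \eqref{tail}.
\end{proof}

Against randomized methods we use many independent chains, each occupying two layers.

\begin{proposition}\label{pran}
Let $n\geq2$, $J=\lfloor n/2\rfloor$ and $\theta^2>1/3$, and let $q$ be given by \eqref{par} with $m=1$. If a randomized method has cost $N<\infty$ and accuracy $\delta$, then $\delta\geq\frac12q^{1+4N/J}$.
\end{proposition}

\begin{proof}
Put $T=\lfloor8N\rfloor$. By \eqref{tail} we can fix $L>T$ such that $\tau_K\geq q^K$ for $1\leq K\leq T+1$. Take $J$ two-layer chain networks on $\R^d$ with a common fixed $e_0$, whose frames $(e_1,\dots,e_L)$ are independent and uniformly distributed in $e_0^\perp$. On $(\R^d)^J$, let the activations $2j-1$ and $2j$ act as those of the $j$th chain on the $j$th factor, and as the identity on the other factors. If $n$ is odd, let $\sigma_n=I$. Take the weights and biases of \eqref{chain} in every factor, and $x^0=0$. The fixed point $x^*$ consists of the fixed points of the chains. Their norms are equal and not random.

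Consider a simulated run of at most $T$ calls, in which the $l$th call concerning a given chain is answered using only the ball and the links $1,\dots,l$ of that chain. If the method asks for more than $T$ calls, the simulated output is $0$. The vectors of each frame are drawn in order, when they are first needed. If the called layer carries link $l$, the answer needs only $e_0,\dots,e_l$, and the omitted links are $l+2,l+4,\dots$ Otherwise it needs only $e_0,\dots,e_{l-1}$, and the omitted links are $l+1,l+3,\dots$ In both cases the omitted half-spaces involve only vectors which have not been drawn.

Let $x$ be the component of the answer in the factor concerned, so that $\|x\|\leq\|a\|$. Given the seed and the vectors drawn so far, every undrawn $e_k$ is uniform on the unit sphere of a subspace of dimension at least $d-L$. Hence $\E\langle x,e_k\rangle^2\leq\|a\|^2/(d-L)$. By Proposition \ref{pchain} there is $c>0$, independent of $d$, such that $x$ is interior to $Q_{k,1}$ whenever $|\langle x,e_{k-1}\rangle|\leq c$ and $|\langle x,e_k\rangle|\leq c$. By \eqref{drop} and Markov's inequality, the probability that some simulated answer is wrong is at most $TL\|a\|^2/(c^2(d-L))$. We choose $d$ so that this is at most $1/8$.

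At the end of the simulated run write $x^*=x'+x''$, where $x''$ is the component along the undrawn vectors. Given the seed and the drawn vectors, the output $\hat x$ and the point $x'$ are determined, and $x''$ has the same distribution as $-x''$. So with probability at least $1/2$ we have $\langle\hat x-x',x''\rangle\leq0$, and then $\|\hat x-x^*\|\geq\|x''\|$. Let $T_j$ be the number of calls concerning chain $j$, and let $K_j=\lfloor T_j/2\rfloor+1$. The vectors $e_k$ of this chain with $k\geq2K_j$ are undrawn. By convexity,
\[
\frac{\|x''\|^2}{\|x^*\|^2}\geq\frac1J\sum_{j=1}^J\tau_{K_j}^2\geq\frac1J\sum_{j=1}^Jq^{T_j+2}\geq q^{T/J+2}.
\]
The true run makes more than $T$ calls with probability at most $1/8$. Thus its output satisfies $\|\hat x-x^*\|^2\geq q^{T/J+2}\|x^*\|^2$ with probability at least $\frac12-\frac18-\frac18$. This gives $\delta^2\geq\frac14q^{8N/J+2}$.
\end{proof}

\begin{remark}
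Chains of hidden directions go back to Nemirovski and Yudin \cite{NY}. The division into stages, with each link given to components not yet called, comes from \cite{WS}, where random frames are also used against randomized methods. Turning a vector by many projections is a classical device, see for instance \cite{Hundal,KM}. What is new is the chain network, in which the $m$ layers of a link carry different constraints and together make one gradual turn, calibrated to $\theta$. This is the source of the term $\sqrt{(1-\theta)/m}$ in $\log(1/q)$.
\end{remark}

We turn to methods which attain these bounds. Both are built from one step. For $\sigma=\prox_\phi$, $\gamma\geq1$, $v\in\cH$ and $p\in\Dom\phi$, define $\cR_\gamma(v,p)=(z',y',p')$ by
\begin{equation}\label{refresh}
u=\Big(1-\frac1\gamma\Big)p+\frac1\gamma v,\qquad p'=\sigma(u),\qquad y'=u-p',\qquad z'=v-\gamma y'.
\end{equation}
The averaging is the one familiar from accelerated gradient methods \cite{AT}. The step evaluates $\sigma$ once and serves as a substitute for $\prox_{\gamma\phi}(v)$, which is not available. Note that $p'\in\Dom\phi$, and that $0\in\Dom\phi$ if $\sigma\in\cA(\cH)$.

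\begin{proposition}\label{pref}
Let $\bar y\in\partial\phi(\bar x)$, and let $D(p)=\phi(p)-\phi(\bar x)-\langle\bar y,p-\bar x\rangle\geq0$. Then \eqref{refresh} satisfies
\[
\langle z'-\bar x,\,y'-\bar y\rangle\geq\gamma D(p')-(\gamma-1)D(p).
\]
\end{proposition}

\begin{proof}
By Fact \ref{fprox}, $y'-\bar y\in\partial D(p')$. Hence $\langle p'-\bar x,y'-\bar y\rangle\geq D(p')$ and $\langle p'-p,y'-\bar y\rangle\geq D(p')-D(p)$. It remains to note that $z'=p'+(\gamma-1)(p'-p)$.
\end{proof}

The randomized method runs through the network as in Theorem \ref{old}, but usually replaces an activation by the subtraction of a stored vector. Let $\gamma_0=0$ and $\gamma_k=(1+\theta^2\gamma_{k-1}^2)^{1/2}$. Start with $z=x^0$ and $y_i=p_i=0$ for all $i$. In pass $k=1,2,\dots$, do the following for $i=1,\dots,n$:
\begin{enumerate}
\item replace $z$ by $W_iz+b_i-y_i$;
\item with probability $1/\gamma_k$, independently of the past, replace $(z,y_i,p_i)$ by $\cR_{\gamma_k}(z+\gamma_ky_i,p_i)$, computed with $\sigma_i$.
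\end{enumerate}

\begin{proposition}\label{pskip}
Let $z^k$ be the value of $z$ after $k$ passes. Then
\[
\E\|z^k-x^*\|^2\leq\theta^{2k}\|x^0-x^*\|^2,
\]
and the expected number of calls in these passes is at most $n\big(k\sqrt{1-\theta^2}+2\sqrt k\big)$.
\end{proposition}

\begin{proof}
By Remark \ref{scale} we may assume that $\|W_1\|\leq\theta$ and $\|W_i\|\leq1$ for $i\geq2$. In layer $i$ write $\tilde z=z-x_i^*$ and $\tilde y=y_i-y_i^*$. Let $D_i$ be the function of Proposition \ref{pref} for $\phi_i$ and the pair $(x_i^*,y_i^*)$, and put $H_i=\|\tilde y\|^2+2D_i(p_i)\geq0$.

Fix a pass and a layer, and let $\gamma=\gamma_k$. Unprimed symbols refer to the state after step 1, and primed ones to the state after step 2. If the call is made, then $\tilde z'+\gamma\tilde y'=\tilde z+\gamma\tilde y$. Taking squared norms and using Proposition \ref{pref}, we obtain
\[
\|\tilde z'\|^2+\gamma^2H_i'\leq\|\tilde z\|^2+\gamma^2H_i+2\gamma\big(\langle\tilde z,\tilde y\rangle-D_i(p_i)\big).
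\]
Otherwise nothing changes. So the conditional expectation of $\|\tilde z'\|^2+\gamma^2H_i'$ is at most
\[
\|\tilde z\|^2+\gamma^2H_i+2\langle\tilde z,\tilde y\rangle-2D_i(p_i)=\|\tilde z+\tilde y\|^2+(\gamma^2-1)H_i .
\]
By \eqref{star}, $\tilde z+\tilde y=W_i(z_{\mathrm{in}}-x_{i-1}^*)$, where $z_{\mathrm{in}}$ is the value of $z$ before step 1. We add these estimates over the layers and use $\gamma_k^2-1=\theta^2\gamma_{k-1}^2$. For $\Psi_k=\|z^k-x^*\|^2+\gamma_k^2\sum_iH_i$, evaluated after pass $k$, this gives $\E\Psi_k\leq\theta^2\E\Psi_{k-1}$. Since $\Psi_0=\|x^0-x^*\|^2$, the error bound follows.

Next, $\gamma_j^2=1+\theta^2+\dots+\theta^{2j-2}$, so
\[
\gamma_j^{-2}=1-\theta^2+\theta^{2j}\gamma_j^{-2}\leq1-\theta^2+1/j .
\]
The expected number of calls is $n\sum_{j\leq k}\gamma_j^{-1}$, and $\sum_{j\leq k}j^{-1/2}\leq2\sqrt k$.
\end{proof}

\begin{remark}
Random skipping with a stored correction, and the quadratic part of $\Psi_k$, are taken from the ProxSkip method \cite{ProxSkip}. That method minimizes the sum of a smooth function and one function $\phi$, and it evaluates the proximal operator of $\phi$ with an enlarged step. Proposition \ref{pskip} applies to a composition of any length and uses only the given activations. It needs no adjoints or inverses of the weights.
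\end{remark}

The deterministic method treats all layers at once. By Remark \ref{scale} assume that $\|W_i\|\leq w:=\theta^{1/n}$. On $\cH_1\times\dots\times\cH_n$ put
\[
M(z_1,\dots,z_n)=(W_1z_n,W_2z_1,\dots,W_nz_{n-1}),\qquad b=(b_1,\dots,b_n),\qquad\phi(z)=\sum_i\phi_i(z_i).
\]
The operator $M$ is the operator $W\circ S$ of \cite{CP,PR}, and $\|M\|\leq w$. One evaluation of $\prox_\phi$ takes $n$ calls. Let
\[
\rho=1-\sqrt{1-w},\qquad\bar\gamma=\frac1{1-\rho^2},\qquad\gamma_k=\min\Big\{\frac{k+1}2,\bar\gamma\Big\}.
\]
Let $z^0$ consist of the outputs of the $n$ layers on the input $x^0$, let $p^0=0$, and write $y^k=Mz^k+b-z^k$. For $k\geq1$ compute
\[
(z',y',p^k)=\cR_{\gamma_k}(z^{k-1}+\gamma_ky^{k-1},p^{k-1}),
\]
and define $z^k$ by the linear equation $z^k-\gamma_ky^k=z'-\gamma_ky'$. Its operator $(1+\gamma_k)I-\gamma_kM$ is invertible.

\begin{proposition}\label{ppr}
For $k\geq2\bar\gamma$, the last coordinate $z_n^k$ of $z^k$, which is obtained with $n(k+1)$ calls, satisfies
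\[
\|z_n^k-x^*\|\leq(1+n/\bar\gamma)\,\rho^{k-2\bar\gamma}\,\|x^0-x^*\| .
\]
\end{proposition}

\begin{proof}
Tildes denote differences from $(x_i^*)_i$ and $(y_i^*)_i$, and $D$ is the function of Proposition \ref{pref} for this pair. Put $\Phi_k=\|\tilde z^k-\gamma_k\tilde y^k\|^2+4\gamma_k^2D(p^k)$. Since $\|\tilde z'-\gamma\tilde y'\|^2=\|\tilde z'+\gamma\tilde y'\|^2-4\gamma\langle\tilde z',\tilde y'\rangle$, Proposition \ref{pref} gives
\begin{equation}\label{Phi}
\Phi_k\leq\|\tilde z^{k-1}+\gamma_k\tilde y^{k-1}\|^2+4\gamma_k(\gamma_k-1)D(p^{k-1}).
\end{equation}
By \eqref{star}, each pair $(\tilde z,\tilde y)=(\tilde z^k,\tilde y^k)$ satisfies $\tilde z+\tilde y=M\tilde z$. Hence $2\langle\tilde z,\tilde y\rangle\leq-\|\tilde y\|^2$, and for $\gamma\geq1$,
\begin{equation}\label{pm}
\|\tilde z+\gamma\tilde y\|^2\leq\|\tilde z\|^2+\gamma(\gamma-1)\|\tilde y\|^2,\qquad
\|\tilde z-\gamma\tilde y\|^2\geq\|\tilde z\|^2+\gamma^2\|\tilde y\|^2 .
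\end{equation}
As $\gamma_1=1$, we get $\Phi_1\leq\|\tilde z^0\|^2\leq n\|x^0-x^*\|^2$. For $k\geq2$ we have $\gamma_k(\gamma_k-1)\leq(\gamma_k-\frac12)^2\leq\gamma_{k-1}^2$, so $\Phi_k\leq\Phi_{k-1}$ by \eqref{Phi} and \eqref{pm}.

If $k\geq2\bar\gamma$, then $\gamma_{k-1}=\gamma_k=\bar\gamma$. We have $\bar\gamma(\bar\gamma-1)=\rho^2\bar\gamma^2$, and
\[
\tilde z+\bar\gamma\tilde y=\bar\gamma(M\tilde z-\rho^2\tilde z),\qquad
\tilde z-\bar\gamma\tilde y=\bar\gamma\big((2-\rho^2)\tilde z-M\tilde z\big).
\]
Expanding the squares shows that
\[
\rho^2\|(2-\rho^2)\tilde z-M\tilde z\|^2-\|M\tilde z-\rho^2\tilde z\|^2=(1-\rho^2)\big(4\rho^2\|\tilde z\|^2-\|M\tilde z+\rho^2\tilde z\|^2\big).
\]
The right side is nonnegative, because $w+\rho^2=2\rho$. So \eqref{Phi} gives $\Phi_k\leq\rho^2\Phi_{k-1}$ for $k\geq2\bar\gamma$, and therefore $\Phi_k\leq n\rho^{2(k-2\bar\gamma)}\|x^0-x^*\|^2$.

Finally, $\tilde z_i^k=W_i\tilde z_{i-1}^k-\tilde y_i^k$ for $i\geq2$. Together with \eqref{pm} this yields
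\[
\|\tilde z_n^k\|\leq\min_i\|\tilde z_i^k\|+\sum_i\|\tilde y_i^k\|\leq\frac{\|\tilde z^k\|}{\sqrt n}+\sqrt n\,\|\tilde y^k\|\leq\Big(1+\frac n{\bar\gamma}\Big)\sqrt{\frac{\Phi_k}n}.\qedhere
\]
\end{proof}

\begin{remark}
This is the Peaceman--Rachford splitting \cite{LM}, applied to networks in \cite{WK}, with $\prox_{\gamma\phi}$ replaced by \eqref{refresh}. For $n=1$ its rate is $1-\sqrt{1-\theta}$. The same number is the best possible deterministic rate for minimizing smooth strongly convex functions with condition number $1/(1-\theta)$ \cite{VFL,DT}. That problem corresponds to the weight $\theta I$, whereas here the weight need not be self-adjoint.
\end{remark}

We can now state how far \eqref{plain} can be improved.

\begin{theorem}\label{main}
Uniformly in $n\geq2$, $\theta\in[3/4,1)$ and $\delta\in(0,1/100]$,
\begin{equation}\label{order}
\Ndet(n,\theta,\delta)\asymp n\min\Big\{\frac1{1-\theta},\sqrt{\frac n{1-\theta}}\Big\}\log\frac1\delta,\qquad
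\Nran(n,\theta,\delta)\asymp\frac n{\sqrt{1-\theta}}\log\frac1\delta .
\end{equation}
Moreover, for all $\theta,\delta\in(0,1)$,
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{\Ndet(n,\theta,\delta)}n=\left\lceil\frac{\log\delta}{\log\theta}\right\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Let $\theta\geq3/4$. In \eqref{par} we have $\eta^2\leq7/18$, so $\eta<5/8$ and $q>1/6$. Also $\eta\leq\frac43\sqrt{(1-\theta)/m}$, whence
\begin{equation}\label{logq}
\log(1/q)\lesssim(1-\theta)+\sqrt{(1-\theta)/m}.
\end{equation}
Take $m=\lceil n/4\rceil$, so that $m\leq n/2\leq n-2m+2$, and take $K=\lceil\log\delta/(2\log q)\rceil$. Then $q^K\geq q\sqrt\delta>\delta$, and Proposition \ref{pdet} gives $\Ndet\geq Kn/2$. With $m=1$, Proposition \ref{pran} gives
\[
\Nran\geq\frac{\lfloor n/2\rfloor}4\cdot\frac{\log(1/(12\delta))}{\log(1/q)} .
\]
By \eqref{logq}, these are the two lower bounds in \eqref{order}.

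The upper bound on $\Nran$ is Proposition \ref{pskip} with $k=\lceil\log\delta/\log\theta\rceil\lesssim\log(1/\delta)/(1-\theta)$. If $n(1-\theta)\geq1$, the upper bound on $\Ndet$ is \eqref{plain}. Suppose that $n(1-\theta)<1$. In the notation of Proposition \ref{ppr},
\[
\frac{1-\theta}n\leq1-w\leq\frac{4(1-\theta)}{3n},\qquad\sqrt{1-w}\leq\frac1{\bar\gamma}\leq2\sqrt{1-w}.
\]
Thus $1+n/\bar\gamma<4$, and accuracy $\delta$ is reached for $k=\lceil(2+\log(4/\delta))/\sqrt{1-w}\rceil\lesssim\sqrt{n/(1-\theta)}\log(1/\delta)$.

To prove \eqref{limit}, let $K=\lceil\log\delta/\log\theta\rceil$, so that $\theta^{K-1}>\delta$. For $m=\lfloor\sqrt n\rfloor$ we have $\eta\to0$ and $q\to\theta$ as $n\to\infty$. Hence $q^K/\theta>\delta$ for large $n$. Proposition \ref{pdet} and \eqref{plain} then give $K(n-2m+2)\leq\Ndet\leq Kn$.
\end{proof}

For $\theta=1$ the fixed point need not be unique, and one asks for a small residual instead:
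\begin{equation}\label{res}
\E\|\hat x-g(\hat x)\|^2\leq\delta^2R^2,\qquad R=\operatorname{dist}\big(x^0,\Fix(g)\big).
\end{equation}
Halpern's iteration achieves this with $O(1/\delta)$ passes \cite{Lieder}, which is optimal if $g$ can only be evaluated as a whole \cite{ParkRyu}. With access to the layers the answer is as follows.

\begin{corollary}
Let $n\geq3$ and $0<\delta\leq10^{-3}$. On the networks in $\cN(n,1)$ which have a fixed point, the optimal cost of achieving \eqref{res} is of order
\[
n\min\big\{1/\delta,\sqrt{n/\delta}\big\}\quad\text{for deterministic methods},\qquad n/\sqrt\delta\quad\text{for randomized methods}.
\]
The same holds on the class of compositions $P_{C_n}\circ\dots\circ P_{C_1}$ of projections onto nonempty closed convex sets which have a fixed point, where a call is one projection.
\end{corollary}

\begin{proof}
For the upper bounds we use recursive regularization, as in \cite{AZ,LOZ}. Let $J$ be the least integer with $2^J\delta\geq1$, and put $\mu_j=2^{j-3}\delta<1/4$ for $1\leq j\leq J$. Let $F_0=I-g$ and $\hat x_0=x^0$, and let $\xi_0$ be the fixed point of $g$ nearest to $x^0$. Define recursively
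\[
F_j(x)=F_{j-1}(x)+\mu_j(x-\hat x_{j-1}).
\]
The zero $\xi_j$ of $F_j$ is the fixed point of $x\mapsto\big(g(x)+\sum_{l\leq j}\mu_l\hat x_{l-1}\big)/\big(1+\sum_{l\leq j}\mu_l\big)$. This is a network in $\cN(n+1,1/(1+\mu_j))$ whose last activation is the identity. Let $\hat x_j$ approximate $\xi_j$ with accuracy $1/100$ from the starting point $\hat x_{j-1}$. The bounds \eqref{order} for these computations decrease geometrically in $j$, and their sum has the stated order.

Since $F_{j-1}$ is monotone and $F_{j-1}(\xi_j)=\mu_j(\hat x_{j-1}-\xi_j)$, we have $\langle\hat x_{j-1}-\xi_j,\xi_j-\xi_{j-1}\rangle\geq0$. Hence
\[
\|\hat x_{j-1}-\xi_j\|^2+\|\xi_j-\xi_{j-1}\|^2\leq\|\hat x_{j-1}-\xi_{j-1}\|^2 .
\]
Write $|X|=(\E\|X\|^2)^{1/2}$. By induction $|\hat x_j-\xi_j|\leq100^{-j}R$, and by the triangle inequality $|\xi_J-\hat x_{j-1}|\leq\frac{100}{99}100^{1-j}R$. As $F_0(\xi_J)=-\sum_j\mu_j(\xi_J-\hat x_{j-1})$, we conclude that
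\[
|F_0(\hat x_J)|\leq2|\hat x_J-\xi_J|+\sum_{j=1}^J\mu_j|\xi_J-\hat x_{j-1}|\leq\frac{\delta R}2+\frac{\delta R}2 .
\]
For a composition of projections, first spend $n$ calls to find points $c_i\in C_i$, and put $c_0=c_n$. After translation by $c_0$, the composition is the network with $\sigma_i=P_{C_i-c_i}$, $W_i=I$ and $b_i=c_{i-1}-c_i$.

It therefore suffices to prove the lower bounds for projections, and to observe that the argument also applies directly to networks. Put $\theta=1-200\delta$. For $g\in\cN(n,\theta)\subset\cN(n,1)$ we have
\begin{equation}\label{eb}
\|x-x^*\|\leq\|x-g(x)\|/(1-\theta),
\end{equation}
so \eqref{res} implies accuracy $1/100$, and Theorem \ref{main} applies. For projections, recall that the $(n-1)$-layer networks used in Propositions \ref{pdet} and \ref{pran} have the form $g(x)=P_{C_{n-1}}\cdots P_{C_1}(\theta x+b_1)$ on a space $\cH$. In $\cH\times\cH$ consider the known affine subspace and the composition
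\[
V=\Big\{(x,y)\ \Big|\ y=\sqrt{1/\theta-1}\,\Big(x-\frac{b_1}{1-\theta}\Big)\Big\},\qquad
G=P_{C_{n-1}\times\{0\}}\cdots P_{C_1\times\{0\}}P_V .
\]
The first coordinate of $P_V(x,0)$ is $\theta x+b_1$. So $G(x,0)=(g(x),0)$ and $\Fix(G)=\{(x^*,0)\}$. If $\|(x,y)-G(x,y)\|=\varepsilon$, then $\|y\|\leq\varepsilon$, and $\|x-g(x)\|\leq2\varepsilon$ because $G$ is $1$-Lipschitz. By \eqref{eb}, a method achieving \eqref{res} for $G$ from the starting point $0$ gives accuracy $1/100$ on these networks with no additional calls. The lower bounds in the proof of Theorem \ref{main} apply again.
\end{proof}

We close with the scope of the lower bounds.

\begin{remark}
The activations in our examples are projections, so access to $\prox_{\gamma\phi_i}$ for all $\gamma>0$ would not help. Derivatives would not help either. In Propositions \ref{pdet} and \ref{pran} the omitted constraints hold strictly, so the true and the simplified activation agree near each submitted point.

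On the other hand, the dimension of the examples grows with the number of calls, and their activations do not act coordinatewise in a known basis. The results concern the full model of \cite{CP,PR}. They do not determine the cost in a fixed dimension or for a prescribed scalar activation. The best constants in \eqref{order} at finite depth also remain open.
\end{remark}

\end{document}
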